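\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\bs}{\bm{s}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Utility of Every Noise Schedule in Private Federated Learning and Its Invariance to Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private federated learning (FL) must divide a privacy budget among its global aggregations. Existing studies choose the division for one fixed algorithm. Their bounds mostly favor noise that decreases over time, while experiments have favored both directions. This paper determines what the best possible protocol achieves under each division. For smooth and strongly convex losses in at least polylogarithmic dimension, we give an explicit product formula for the minimax excess loss of every schedule of per-round budgets, up to a polylogarithmic rescaling of the budgets. The lower bound allows arbitrary local computation and arbitrary messages. The upper bound is attained by a mechanism that keeps re-measuring its earlier updates. The formula is invariant to time reversal, so spending privacy late is no better than spending it early. The order of the budgets still matters. Monotone orders are the worst ones, and sorting a schedule with normalized total budget $S$ can raise the loss from $S^{-1+o(1)}$ to $S^{-o(1)}$. For a geometric noise variance with ratio $\vartheta$ and $M$ aggregations, the minimax loss is $q^{2M}+S^{-\min\{1,\,2\ln(1/q)/|\ln\vartheta|\}}$ up to logarithmic factors, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ is the condition number. Adjusting the noise online cannot improve on the best fixed schedule by more than logarithmic factors.
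\end{abstract}

\section{Introduction}\label{sec-intro}

In federated learning (FL) with an untrusted server, each user randomizes its uploads so that they satisfy differential privacy (DP). The privacy costs of the global aggregations add up~\cite{abadi,bun}. A designer therefore has to decide when the budget is spent, that is, how the noise level should vary during training.

Many rules have been proposed. Lee and Kifer~\cite{lee} and Yu~\textit{et al.}~\cite{yu} reduced the noise as training proceeds. Hong~\textit{et al.}~\cite{hong} asked which form a good schedule has and how much it can gain. They minimized an upper bound for private gradient descent and obtained exponentially decreasing noise. Kuru~\textit{et al.}~\cite{kuru} likewise found that accelerated methods should spend most of their budget late. Dynamic allocation for FL was analyzed in~\cite{zhang}. Recently, Biccari and Song~\cite{biccari} treated the whole schedule of private stochastic gradient descent as an optimal control.

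Our starting point is the work of Yuan~\textit{et al.}~\cite{yuan}, who let the noise variance of FL follow a geometric series with an arbitrary ratio $\vartheta$. They optimized the number of aggregations and also adjusted the series online. In their experiments, increasing noise was best for two models and decreasing noise was best for a third.

Each of these studies evaluates schedules for a particular algorithm. Such an evaluation cannot tell whether a schedule is poor or whether the algorithm uses it poorly. The lower bounds that we know of do not decide this either. The minimax bounds of~\cite{bst,lowy,auddy} describe the effect of the total budget. The round lower bound of Arjevani and Shamir~\cite{arjevani} restricts the operations of the machines, and Gao~\textit{et al.}~\cite{gao} pointed out that bounds of this kind do not cover private algorithms. Dagan and Feldman~\cite{dagan} treated one round, and Menart and Nikolov~\cite{menart} counted gradient queries.

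This paper determines the minimax loss as a function of the entire schedule. Let $s_m$ be the budget of the $m$-th of $M$ aggregations, normalized as a signal-to-noise ratio. Let $\kappa$ be the condition number and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Deleting a set $I$ of aggregations leaves $|I|+1$ runs of consecutive aggregations, some possibly empty. Let $b_1,\dots,b_{|I|+1}$ be the total budgets of these runs. We show that the minimax loss is governed by
\begin{equation}\label{eq-Phi}
\Phi(\bs)=\max_{I\subseteq\{1,\dots,M\}}\; q^{2|I|}\prod_{j=1}^{|I|+1}\frac{1}{\max\{1,b_j\}} .
\end{equation}
Informally, one aggregation reduces the loss by no more than the factor $q^2$, however large its budget is. A run with total budget $b$ reduces it by no more than the factor $1/b$, however long the run is. The worst dataset combines these two obstacles, and there is no other obstacle.

The main contributions are the following.
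\begin{itemize}
\item We design a private mechanism that attains~\eqref{eq-Phi} for every schedule, and we prove a matching lower bound for all protocols. The two bounds differ by a polylogarithmic rescaling of the budgets and have exactly the same base $q$.
\item We deduce that a schedule and its time reversal are equally useful. In this model, the preference for decreasing noise belongs to particular algorithms and is not a property of private learning.
\item We show that monotone orders are the worst orders of a given list of budgets, and that another order can be better by a factor $S^{1-o(1)}$, where $S=\sum_m s_m$.
\item For the geometric schedules of~\cite{yuan}, we find the minimax loss for every ratio and every number of aggregations. The optimal exponent is attainable exactly when $q^2\le\vartheta\le q^{-2}$. We also bound the possible gain from online adjustment.
\end{itemize}

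Several ingredients come from earlier work. The mechanism is built on Peaceman--Rachford splitting~\cite{lions,giselsson}, which was applied to FL in~\cite{pathak}; private splitting methods appear in~\cite{cyffers}. Perturbing differences to reduce the sensitivity is used in~\cite{arora,murata}. The lower bound combines Nesterov's chain~\cite{nesterov}, divided between two parties as in~\cite{arjevani}, with pointer chasing~\cite{nisan}, which was used for local DP in~\cite{joseph}. Hiding a signal in a small fraction of the records is a standard device~\cite{bst,duchi}. The new elements are the re-measurement rule and a convex chain whose links are diluted according to the schedule. Together they lead to~\eqref{eq-Phi} from both sides.

Section~\ref{sec-model} gives the system and threat models. Section~\ref{sec-mech} presents the mechanism. Section~\ref{sec-minimax} states the upper and lower bounds, and Section~\ref{sec-cons} applies them to the design of schedules. Section~\ref{sec-conclusion} concludes. The longer proofs are in the appendices.

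\textit{Notation:} $\|\cdot\|$ is the Euclidean norm and $[N]=\{1,\dots,N\}$. Entropy $\mathsf H$, mutual information $\mathsf I$, relative entropy $\mathsf{KL}$ and the R\'enyi divergence $\mathsf D_a$ are in nats. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and fixed powers of $\ell=\ln(e+S)$. See also Tab.~\ref{tab-notation}.

\begin{table}[!t]
\centering
\caption{Summary of Notation}\label{tab-notation}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$U$, $n$, $d$ & Number of users, records per user, and model dimension\\
$M$ & Number of global aggregations (rounds)\\
$F$, $\w^*$ & Global loss function and its minimizer\\
$\kappa$, $q$ & Condition number and $(\sqrt\kappa-1)/(\sqrt\kappa+1)$\\
$\rho_m$, $\rho$ & Privacy budget of round $m$ and total budget\\
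$s_m$, $S$, $\ell$ & $Un^2\rho_m/d$, $\;\sum_m s_m$, and $\ln(e+S)$\\
$S(a,b]$ & $\sum_{a<m\le b}s_m$\\
$\Risk(\bs)$ & Normalized minimax excess loss of the schedule $\bs$\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec-model}

\subsection{Federated Learning}

There are $U$ users and one server. User $k$ holds a dataset $\mathcal D_k$ of $n$ records. A record $z$ is identified with its loss function $f_z:\mathbb R^d\to\mathbb R$. The goal is to minimize
\begin{equation}
F(\w)=\frac1{Un}\sum_{k=1}^U\sum_{z\in\mathcal D_k}f_z(\w).
\end{equation}
The datasets may be arbitrarily heterogeneous. The admissible records are all functions with the following properties.

\begin{assumption}\label{ass-loss}
Each $f_z$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f_z(\bm 0)\|\le G$. The condition number is $\kappa=L/\mu>1$.
\end{assumption}

Regularized logistic and least-squares regression with bounded data are examples. By rescaling the model and the loss, we take $\mu=G=1$ throughout. Excess losses are thus in units of $G^2/\mu$, and $\|\w^*\|\le1$.

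A \emph{protocol} starts from public randomness $Y_0$. In round $m\in[M]$, user $k$ draws a message $Y_{k,m}$ from a kernel $Q_{k,m}(\cdot\mid\mathcal D_k,Y_{<m})$. Here $Y_m=(Y_{k,m})_{k\in[U]}$ and $Y_{<m}=(Y_0,\dots,Y_{m-1})$. The messages of a round are independent given the data and $Y_{<m}$. The output $\hat\w$ is a function of $Y_{\le M}$. Messages lie in arbitrary standard Borel spaces, and computation is unrestricted. In particular, a protocol may use any number of local iterations, any clipping rule and any noise distribution.

\subsection{Threat Model}

The server and any eavesdropper see all messages. We account for privacy by zero-concentrated DP (zCDP), a form of the moments accounting used in~\cite{abadi,yuan}.

\begin{definition}[zCDP~\cite{bun}]
A kernel $Q$ is $\rho$-zCDP if $\mathsf D_a(Q(\cdot|\mathcal D)\,\|\,Q(\cdot|\mathcal D'))\le a\rho$ for all $a>1$ and all datasets $\mathcal D,\mathcal D'$ that differ by the replacement of one record.
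\end{definition}

We use four facts from~\cite{bun}. Adding $\mathcal N(\bm0,\sigma^2\bm I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition. If $\mathcal D$ and $\mathcal D'$ differ in $g$ records, the bound holds with $g^2\rho$ in place of $\rho$, so the relative entropy is at most $g^2\rho$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

\begin{definition}[Schedule and minimax loss]
A protocol obeys the schedule $\bs=(s_1,\dots,s_M)\in[0,\infty)^M$ if, for every user and every history, the kernel of round $m$ is $\rho_m$-zCDP, where
\begin{equation}
s_m=Un^2\rho_m/d .
\end{equation}
The minimax loss is $\Risk(\bs)=\inf\sup\E[F(\hat\w)-F(\w^*)]$. The infimum is over protocols that obey $\bs$, and the supremum is over admissible datasets.
\end{definition}

Each user spends $\rho=\sum_m\rho_m$ in total. With the budget $s_m$, the Gaussian mechanism estimates the average of one unit vector per record with mean squared error $2/s_m$. At a fixed sensitivity, the noise variance $\vartheta^{m-1}\sigma^2$ of~\cite{yuan} corresponds to $s_m\propto\vartheta^{-m}$. Accordingly, ``increasing'' and ``decreasing'' noise always refer to the noise relative to the sensitivity.

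In an \emph{online} protocol, $\rho_m$ may be a function of $Y_{<m}$. This includes early termination, which sets the remaining budgets to zero.

\section{Proposed DP Perturbation with Re-Measured Increments}\label{sec-mech}

\subsection{Proposed Mechanism}

Let $\gamma=1/\sqrt\kappa$. The reflected proximal map of a record is
\begin{equation}
P_z(\bm x)=2\arg\min_{\w}\Big\{f_z(\w)+\frac1{2\gamma}\|\w-\bm x\|^2\Big\}-\bm x .
\end{equation}
The mechanism proceeds in stages $j=0,1,\dots$, and a stage may last several rounds. Each record has a state, which its user keeps:
\begin{equation}\label{eq-state}
\bm y_z^0=P_z(\bm0),\qquad \bm y_z^{j+1}=P_z(2\w^j-\bm y_z^j).
\end{equation}
The public model $\w^j$ is an estimate of the average of the states $\bm y_z^j$. Each state is the sum of the increments $\bm\Delta_z^i=\bm y_z^i-\bm y_z^{i-1}$, $0\le i\le j$, where $\bm y_z^{-1}=\bm 0$.

In every round, the users measure \emph{all} increments produced so far. The server pools the measurements of each increment. It ends a stage only when every increment is known accurately enough for that stage. The details are in \textbf{Algorithm~\ref{alg}}, with the parameters
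\begin{equation}\label{eq-par}
J=\Big\lceil\frac{\ell}{1-q}\Big\rceil,\quad r=\Big(1+\frac1J\Big)q,\quad B=3\sqrt\kappa,\quad
K_i=\frac{10JB\,r^i}{q},\quad \Lambda_1=\frac{3200J^6}{q^2}\big(\ell+\ln(2J)\big).
\end{equation}
They satisfy
\begin{equation}\label{eq-parfacts}
q\le r\le(2-q)q\le1,\qquad q^J\le e^{-\ell},\qquad r^j\le e\,q^j\ \ (0\le j\le J),\qquad \Lambda_1\le C\ell^7 .
\end{equation}

\begin{algorithm}[t]
\caption{Private FL with re-measured increments}\label{alg}
Set $j=0$ and $\tau_0=0$; the users compute $\bm y_z^0$\;
\For{$m=1,\dots,M$, as long as $j<J$}{
If $\rho_m>0$, each user $k$ sends, for every $i=0,\dots,j$ and with fresh noise,
\[
\frac1n\sum_{z\in\mathcal D_k}\frac{\bm\Delta_z^i}{\max\{1,\|\bm\Delta_z^i\|/K_i\}}
+\mathcal N\Big(\bm0,\frac{2JK_i^2}{n^2\rho_m}\bm I\Big),
\]
and the server averages these vectors over the users to obtain $\bm g_m^i$; otherwise $\bm g_m^i=\bm 0$\;
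\If{$S(\tau_i,m]\ge\Lambda_1r^{-2(j-i)}$ for all $i=0,\dots,j$}{
The server broadcasts $\displaystyle\w^j=\sum_{i=0}^j\frac{1}{S(\tau_i,m]}\sum_{\tau_i<t\le m}s_t\,\bm g_t^i$\;
The users compute $\bm y_z^{j+1}$ by~\eqref{eq-state}\;
Set $\tau_{j+1}=m$ and $j\leftarrow j+1$\;
}
}
Output the projection of $\w^{j-1}$ onto the unit ball, or $\bm0$ if $j=0$\;
\end{algorithm}

\subsection{Sensitivity and Privacy Analysis}

\begin{lemma}\label{lem-privacy}
Algorithm~\ref{alg} obeys the schedule $\bs$.
\end{lemma}
\begin{proof}
Given the history, $\bm\Delta_z^i$ depends on no record other than $z$. The $i$-th clipped average therefore has sensitivity at most $2K_i/n$, and its release is $(\rho_m/J)$-zCDP. A round contains at most $J$ releases.
\end{proof}

\begin{remark}
The times $\tau_j$ depend only on the schedule. The algorithm needs the total $S$ in advance, but not the individual future budgets. Each user sends $O(\ell)$ vectors per round and evaluates one proximal map per record and stage.
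\end{remark}

\section{Minimax Loss of Private FL under an Arbitrary Schedule}\label{sec-minimax}

\subsection{Definitions and Assumptions}

\begin{definition}[Gaps]
Let $I=\{t_1<\dots<t_{h-1}\}\subseteq[M]$, where $h=|I|+1$. Put $t_0=0$ and $t_h=M+1$. For $j\in[h]$, the $j$-th gap of $I$ is $\{m:t_{j-1}<m<t_j\}$, and its budget $b_j$ is the sum of $s_m$ over the gap. The function $\Phi$ is defined by~\eqref{eq-Phi}.
\end{definition}

The function $\Phi$ is nonincreasing in each $s_m$. The choices $I=[M]$ and $I=\emptyset$ give
\begin{equation}\label{eq-trivial}
\Phi(\bs)\ge q^{2M},\qquad \Phi(\bs)\ge1/\max\{1,S\}\ge e^{-\ell}.
\end{equation}

The next assumption is used only for lower bounds.

\begin{assumption}\label{ass-dim}
The number of users is even, $\rho\le1$, and $d\ge C\ell^{10}$ for a sufficiently large $C$.
\end{assumption}

This covers two users with many records each, as well as many users with one record each. The total number of records may be exponential in a power of $d$.

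\subsection{Convergence Analysis and Converse}

\begin{theorem}\label{thm-upper}
For all $U$, $n$, $d$, every schedule and every admissible dataset, Algorithm~\ref{alg} satisfies
\begin{equation}
\E[F(\hat\w)-F(\w^*)]\le C\,\Phi(\bs/\Lambda_1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-upper}.
\end{proof}

The converse needs only bounds on the budgets of the gaps. It therefore applies to online protocols too.

\begin{theorem}\label{thm-lower}
Let $U$ be even, $I\subseteq[M]$ and $h=|I|+1$. Consider a protocol, possibly online. Suppose that, on every transcript, its normalized budgets sum to at most $S$ in total and to at most $b_j\le S$ on the $j$-th gap of $I$. If $\rho=dS/(Un^2)\le1$ and $d\ge C(h+\ell)^{10}$, then on some admissible dataset
\begin{equation}\label{eq-lower}
\E[F(\hat\w)-F(\w^*)]\ge c\,q^{2|I|}\prod_{j=1}^h\frac1{\max\{1,Ch^4b_j\}} .
\end{equation}
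\end{theorem}
\begin{proof}
See Appendix~\ref{app-lower}.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{ass-loss} and~\ref{ass-dim}, every schedule $\bs$ satisfies
\begin{equation}\label{eq-main}
c\,\Phi(\Lambda\bs)\;\le\;\Risk(\bs)\;\le\;C\,\Phi(\bs/\Lambda),\qquad \Lambda=C\ln^7(e+S).
\end{equation}
The upper bound does not require Assumption~\ref{ass-dim}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-main}.
\end{proof}

\begin{remark}
Multiplying $\bs$ by $\Lambda$ amounts to multiplying the number of records per user by $\sqrt\Lambda$. Hence~\eqref{eq-main} is tight up to a polylogarithmic factor in the amount of data. For a schedule with many relevant gaps, the values of the two sides may differ by more than a polylogarithmic factor. For monotone schedules they do not, as Corollary~\ref{cor-monotone} shows.
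\end{remark}

\section{Consequences for the Design of Noise Schedules}\label{sec-cons}

Assumptions~\ref{ass-loss} and~\ref{ass-dim} hold for $\bs$ throughout this section. The corollaries are proved in Appendix~\ref{app-cor}.

\subsection{Impact of the Direction of Time}

\begin{corollary}\label{cor-reverse}
Let $\bs^{\rm rev}=(s_M,\dots,s_1)$. Then $\Phi(\bs^{\rm rev})=\Phi(\bs)$, and there is a factor $A\le C\ell^{14}$ such that $\Risk(A\bs^{\rm rev})\le C\,\Risk(\bs)$.
\end{corollary}

\begin{remark}
This does not contradict~\cite{hong,kuru}. The methods analyzed there measure every gradient at the same sensitivity, and later steps contract the earlier noise. A late budget is then worth more than an early one. In Algorithm~\ref{alg}, an accurate early measurement stays in use until the end, and the later increments have geometrically smaller sensitivity. Theorem~\ref{thm-main} shows that this benefit of spending early balances the benefit of spending late.
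\end{remark}

\subsection{Impact of the Order of the Budgets}

Let $S_k$ be the sum of the $M-k$ smallest entries of $\bs$. The quantity
\begin{equation}
\Psi(\bs)=\max_{0\le k\le M}\frac{q^{2k}}{\max\{1,S_k\}}
\end{equation}
does not depend on the order of the entries.

\begin{corollary}\label{cor-monotone}
Every schedule satisfies $\Risk(\bs)\le C\ell^8\,\Psi(\bs)$. Every nondecreasing or nonincreasing schedule satisfies $\Risk(\bs)\ge c\,\ell^{-7}\Psi(\bs)$. Thus, up to logarithmic factors, the two monotone orders of a list of budgets have the same minimax loss, and no order is worse.
\end{corollary}

The difference between orders can be nearly as large as the whole benefit of learning.

\begin{corollary}\label{cor-order}
Let $M=2^a-1$ with $a\ge C$. Let $\nu(m)$ be the largest power of two that divides $m$, and let $s_m=M^8q^{-4\nu(m)}$. Then $\Risk(\bs)=\tilde O(1/S)$. If the same budgets are sorted in either direction, the minimax loss is at least $\exp(-C\sqrt{\ln S})$.
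\end{corollary}

\subsection{Impact of the Noise Scaling Factor $\vartheta$}

\begin{corollary}\label{cor-geo}
Let $s_m\propto\vartheta^{-m}$ and $S\ge1$. Uniformly over $\vartheta>0$ and $M\ge1$,
\begin{equation}
\Risk(\bs)=\tilde\Theta\big(q^{2M}+S^{-\alpha}\big),\qquad
\alpha=\min\Big\{1,\frac{2\ln(1/q)}{|\ln\vartheta|}\Big\},
\end{equation}
where $\alpha=1$ for $\vartheta=1$.
\end{corollary}

The exponent $\alpha$ equals one exactly when $q^2\le\vartheta\le q^{-2}$. For large $\kappa$, this window is approximately $|\ln\vartheta|\le4/\sqrt\kappa$. Outside it, every protocol loses a power of $S$. The two terms balance at
\begin{equation}
M^*=\frac{\ln S}{\max\{2\ln(1/q),\,|\ln\vartheta|\}}
\end{equation}
aggregations. Further aggregations change the minimax loss by logarithmic factors at most. For our class of losses, a growth of the loss with $M$, such as the one observed in~\cite{yuan}, can therefore be avoided up to these factors.

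\subsection{Online Adjustment of the Noise}

\begin{corollary}\label{cor-online}
Every online protocol with at most $M$ aggregations and total normalized budget at most $S$, where $S\ge1$, has worst-case excess loss at least $c\,(q^{2M}+1/S)$. Algorithm~\ref{alg} attains this bound up to logarithmic factors with any fixed geometric schedule for which $q^2\le\vartheta\le q^{-2}$.
\end{corollary}

\section{Conclusion}\label{sec-conclusion}

We have characterized the minimax loss of private FL for every schedule of per-round budgets, up to a polylogarithmic rescaling. The direction of a schedule does not matter, whereas the interleaving of large and small budgets can change the loss polynomially. Geometric schedules have the optimal exponent in an explicit window around the constant schedule and only there.

The results concern the worst-case empirical loss with full participation and smooth, strongly convex records. The constants depend on $\kappa$, and we have not optimized the logarithmic powers. The results thus leave room for constant-factor gains of the kind measured in experiments. It remains open whether the symmetry holds uniformly in $\kappa$, or for nonsmooth or nonconvex losses.

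\appendices

\section{Proof of Theorem~\ref{thm-upper}}\label{app-upper}

\subsection{Contraction and Fixed Point}

The map $P_z$ is $q$-Lipschitz~\cite{giselsson}. We recall the argument. The map sends $\w+\gamma\nabla f_z(\w)$ to $\w-\gamma\nabla f_z(\w)$. Let $\bm p$ be the difference of two points and $\bm g$ the difference of their gradients. By~\cite[Thm.~2.1.12]{nesterov}, $\ip{\bm g}{\bm p}\ge\frac{\kappa}{\kappa+1}(\|\bm p\|^2+\gamma^2\|\bm g\|^2)$. Hence
\[
\frac{\|\bm p-\gamma\bm g\|^2}{\|\bm p+\gamma\bm g\|^2}\le\frac{\kappa+1-2\sqrt\kappa}{\kappa+1+2\sqrt\kappa}=q^2 .
\]

Put $\bm y_z^*=\w^*-\gamma\nabla f_z(\w^*)$. These vectors have average $\w^*$ and satisfy $\bm y_z^*=P_z(2\w^*-\bm y_z^*)$. Since $\|\w^*\|\le1$ and $\|\nabla f_z(\w^*)\|\le1+\kappa$, both $\bm y_z^*$ and $2\w^*-\bm y_z^*$ have norm at most $B$.

For a family $\bm y=(\bm y_z)$, write $\bar{\bm y}$ for its average and $\|\bm y\|_{\rm av}^2=\frac1{Un}\sum_z\|\bm y_z\|^2$. The linear map $(\bm y_z)\mapsto(2\bar{\bm y}-\bm y_z)$ preserves $\|\cdot\|_{\rm av}$.

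\subsection{Error after a Given Number of Stages}

For a completed stage $j$, let $\bm e^j$ be the weighted sum of the Gaussian noise vectors in the formula for $\w^j$. The weights are deterministic, so $\bm e^j$ is a centered isotropic Gaussian vector. By the test that ends the stage,
\[
\E\|\bm e^j\|^2=\sum_{i=0}^j\frac{2JK_i^2}{S(\tau_i,\tau_{j+1}]}\le\frac{200J^4B^2r^{2j}}{q^2\Lambda_1}.
\]
Such a vector satisfies $\E\exp\big(\|\bm e^j\|^2/(4\E\|\bm e^j\|^2)\big)=(1-\frac1{2d})^{-d/2}\le\sqrt2$. By Markov's inequality and a union bound, the event
\begin{equation}\label{eq-good}
\|\bm e^j\|\le\frac{Br^j}{2J}\quad\text{for every completed stage }j
\end{equation}
fails with probability at most $\sqrt2J\exp(-q^2\Lambda_1/(3200J^6))\le e^{-\ell}$.

On this event, we show by induction that
\begin{equation}\label{eq-ind}
\|\bm y^j-\bm y^*\|_{\rm av}\le Br^j,\qquad \max_z\|\bm y_z^j-\bm y_z^*\|\le(1+4j)Br^j .
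\end{equation}
For $j=0$, this follows from $\|\bm y_z^0-\bm y_z^*\|\le q\|2\w^*-\bm y_z^*\|\le B$. Suppose that~\eqref{eq-ind} holds up to $j$ and that stage $j$ is completed. Then $\|\bm\Delta_z^0\|\le2B\le K_0$, and $\|\bm\Delta_z^i\|\le8iBr^{i-1}\le K_i$ for $1\le i\le j$. No increment is clipped, so $\w^j=\bar{\bm y}^j+\bm e^j$ and
\begin{equation}\label{eq-wj}
\|\w^j-\w^*\|\le2Br^j .
\end{equation}
The contraction property now gives
\begin{align*}
\|\bm y^{j+1}-\bm y^*\|_{\rm av}&\le q\big(\|\bm y^j-\bm y^*\|_{\rm av}+2\|\bm e^j\|\big)\le Br^{j+1},\\
\|\bm y_z^{j+1}-\bm y_z^*\|&\le q\big(4Br^j+(1+4j)Br^j\big)\le(5+4j)Br^{j+1},
\end{align*}
which completes the induction.

Let $j(m)$ be the number of stages completed in the first $m$ rounds. On the event~\eqref{eq-good}, we have $\|\hat\w-\w^*\|\le2Br^{j(M)-1}$. This follows from~\eqref{eq-wj} if $j(M)\ge1$, and from $\|\w^*\|\le1$ otherwise. The distance is at most $2$ in every case. By smoothness,
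\begin{equation}\label{eq-stages}
\E[F(\hat\w)-F(\w^*)]\le C\big(r^{2j(M)}+e^{-\ell}\big).
\end{equation}

\subsection{Number of Completed Stages}

We claim that, if $0\le m\le M$ and $j(m)<J$, there is $I\subseteq[m]$ with $|I|\le j(m)$ such that
\begin{equation}\label{eq-trace}
r^{2j(m)}\le r^{2|I|}\prod_{b}\frac1{\max\{1,b/\Lambda_1\}},
\end{equation}
where $b$ ranges over the budgets of the gaps of $I$ within $[m]$.

We use strong induction on $m$. Write $j=j(m)$. There is $i\in\{0,\dots,j\}$ with
\begin{equation}\label{eq-fail}
r^{2(j-i)}\le\frac1{\max\{1,S(\tau_i,m]/\Lambda_1\}} .
\end{equation}
Indeed, if $\tau_j=m$, take $i=j$. Otherwise the test for stage $j$ failed in round $m$, and an index at which it failed satisfies~\eqref{eq-fail}, since $r\le1$.

If $i=0$, then~\eqref{eq-fail} is~\eqref{eq-trace} for $I=\emptyset$. If $i\ge1$, then $j(\tau_i-1)=i-1$. Apply the claim to $\tau_i-1$ and add the round $\tau_i$ to the resulting set. This creates the last gap $(\tau_i,m]$. Since $r^{2j}=r^{2(i-1)}\cdot r^2\cdot r^{2(j-i)}$, the claim follows.

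If $j(M)<J$, then~\eqref{eq-trace} and~\eqref{eq-parfacts} give $r^{2j(M)}\le e^2\Phi(\bs/\Lambda_1)$. If $j(M)=J$, then $r^{2j(M)}\le e^2e^{-\ell}$. Moreover, $e^{-\ell}\le\Phi(\bs)\le\Phi(\bs/\Lambda_1)$ by~\eqref{eq-trivial}. Substituting these bounds into~\eqref{eq-stages} proves the theorem.

\section{Proof of Theorem~\ref{thm-lower}}\label{app-lower}

We construct a random dataset whose minimizer encodes a chain of $h$ pointers. Two groups of users hold the links of the chain alternately. Link $j$ occurs in so few records that the $j$-th gap reveals little about it. Round $t_j$ may reveal the $j$-th pointer, but the other group learns this pointer too late to use it in the same round. The last pointer then remains unknown.

\subsection{Construction}

Let $d'=\lfloor d/(h+1)\rfloor$, $\xi=1/(20\kappa h)$ and $N=\lfloor\exp(\xi^2d'/4)\rfloor$. There are unit vectors $\bm a_1,\dots,\bm a_N\in\mathbb R^{d'}$ with
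\begin{equation}\label{eq-code}
|\ip{\bm a_u}{\bm a_{u'}}|\le\xi\qquad(u\ne u').
\end{equation}
Indeed, by Hoeffding's inequality, a pair of independent normalized sign vectors violates~\eqref{eq-code} with probability at most $2e^{-\xi^2d'/2}$, and there are fewer than $N^2/2$ pairs. By the condition on $d$, we have $\ln N\ge c_1d/h^3$ for a constant $c_1=c_1(\kappa)\in(0,1)$. Put $\theta=c_1/(1008h^4)$.

\emph{Dilution.} If $b_j\le\theta$, let $p_j=1$. Otherwise let $p'=\sqrt{\theta/b_j}$, and put $p_j=\lfloor np'\rfloor/n$ if $np'\ge1$ and $p_j=p'$ if $np'<1$. In all cases,
\begin{equation}\label{eq-p}
0<p_j\le 1,\qquad p_j^2b_j\le\theta,\qquad p_j^2\ge1/\max\{1,4b_j/\theta\}.
\end{equation}
Divide the users into two equal groups. Odd links belong to the first group and even links to the second. If $np_j$ is an integer, the first $np_j$ records of each user in the relevant group \emph{carry} link $j$. Otherwise $np_j<1$, and the first record of each such user carries link $j$ independently with probability $np_j$. Let $\hat p_j$ be the fraction of the group's records that carry link $j$.

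\emph{Scales.} Let $\beta=\kappa-1$ and $\lambda_j=4(1+1/h)/(\beta p_j)$. Define $V_{h+1}=0$, $V_h=1$ and
\[
V_{j-1}-V_j=(V_j-V_{j+1})+\lambda_jV_j,\qquad j=h,\dots,1 .
\]
Put $v_j=V_j/V_0$. Then $1=v_0>v_1>\dots>v_h>v_{h+1}=0$ and
\begin{equation}\label{eq-v}
v_{j-1}-2v_j+v_{j+1}=\lambda_jv_j\qquad(j\in[h]).
\end{equation}
By downward induction, $V_j$ and $V_j-V_{j+1}$ are polynomials in $\lambda_{j+1},\dots,\lambda_h$ with nonnegative coefficients and degree at most one in each variable. Suppose that every $\lambda_j$ is replaced by $4/\beta$. Since $2+4/\beta=q+q^{-1}$, the value of $V_0$ becomes
\[
\frac{q^{-(h+1)}-q^{h+1}}{q^{-1}-q}\le\frac{q^{-h}}{1-q^2}.
\]
The actual $\lambda_j$ is larger by the factor $(1+1/h)/p_j\ge1$, which increases $V_0$ by at most that factor. Therefore
\begin{equation}\label{eq-vh}
v_h=\frac1{V_0}\ge\frac{1-q^2}{e}\,q^h\prod_{j=1}^hp_j .
\end{equation}

\emph{Losses.} Let $T_1,\dots,T_h:[N]\to[N]$ be uniformly random functions. All these tables and all carrier choices are independent. The pointers are $u_0=1$ and $u_j=T_j(u_{j-1})$. Let $\bm x_0,\dots,\bm x_h\in\mathbb R^{d'}$ be disjoint blocks of coordinates of $\w$. With $\Gamma_j=2v_j/p_j$, define
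\begin{align*}
\mathcal C_j&=\operatorname{conv}\big(\{\bm0\}\cup\{\Gamma_j(\bm a_u,-\bm a_{T_j(u)}):u\in[N]\}\big),\\
\psi_j(\bm x)&=\max_{\bm g\in\mathcal C_j}\Big\{\ip{\bm g}{\bm x}-\frac{\|\bm g\|^2}{2\beta}\Big\},\qquad\bm x\in\mathbb R^{2d'}.
\end{align*}
The function $\psi_j$ is convex, and $\nabla\psi_j(\bm x)$ is the projection of $\beta\bm x$ onto $\mathcal C_j$. Hence $\psi_j$ is $\beta$-smooth and $\nabla\psi_j(\bm0)=\bm0$. The loss of a record is
\begin{equation}
f_z(\w)=\tfrac12\|\w\|^2-\ip{\bm a_1}{\bm x_0}+\sum_{j\text{ carried by }z}\psi_j(\bm x_{j-1},\bm x_j).
\end{equation}
Links of the same parity act on disjoint blocks. Thus $f_z$ satisfies Assumption~\ref{ass-loss}, and it still does so if a link is removed.

\subsection{The Minimizer}

Let $\mathcal E$ be the event that $|\hat p_j/p_j-1|\le\xi$ for all $j$. For a link with deterministic carriers, $\hat p_j=p_j$. For the other links, the number of carriers is binomial with mean
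\[
\frac{Unp_j}2\ge\frac{Un}2\sqrt{\frac\theta S}=\frac12\sqrt{\frac{\theta Ud}{\rho}}\ge\frac12\sqrt{\theta d}.
\]
By Chebyshev's inequality and $d\ge Ch^{10}$,
\begin{equation}\label{eq-E}
\Pr[\mathcal E^c]\le\frac{2h}{\xi^2\sqrt{\theta d}}\le\frac14 .
\end{equation}
Put $\hat v_j=v_j\hat p_j/p_j=\hat p_j\Gamma_j/2$ for $j\in[h]$, together with $\hat v_0=1$ and $\hat v_{h+1}=0$.

\begin{lemma}\label{lem-min}
On $\mathcal E$, the blocks of $\w^*$ are $\bm x_j^*=(\hat v_j-\hat v_{j+1})\bm a_{u_j}$ for $0\le j\le h$, and its other coordinates vanish.
\end{lemma}
\begin{proof}
We have $F(\w)=\frac12\|\w\|^2-\ip{\bm a_1}{\bm x_0}+\sum_j\frac{\hat p_j}2\psi_j(\bm x_{j-1},\bm x_j)$. It suffices to show that, at the stated point,
\begin{equation}\label{eq-vertex}
\nabla\psi_j=\bm g^*:=\Gamma_j(\bm a_{u_{j-1}},-\bm a_{u_j})\qquad(j\in[h]).
\end{equation}
The gradient of $F$ in block $j$ is then $\bm x_j^*-\hat v_j\bm a_{u_j}+\hat v_{j+1}\bm a_{u_j}=\bm0$.

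Fix $j$. Write $\Gamma=\Gamma_j$, $\zeta=\hat v_{j-1}-\hat v_j$ and $\zeta'=\hat v_j-\hat v_{j+1}$. Let
\[
\bm n=\beta(\bm x_{j-1}^*,\bm x_j^*)-\bm g^*=\big((\beta\zeta-\Gamma)\bm a_{u_{j-1}},\,(\beta\zeta'+\Gamma)\bm a_{u_j}\big).
\]
By the characterization of projections, \eqref{eq-vertex} holds if $\ip{\bm n}{\bm g}\le\ip{\bm n}{\bm g^*}$ for each point $\bm g$ that generates $\mathcal C_j$.

We have $\beta\lambda_jv_j=2(1+1/h)\Gamma$. By~\eqref{eq-v},
\[
\beta v_{j-1}\le\beta(2+\lambda_j)v_j\le(\beta+4)\Gamma\le4\kappa\Gamma .
\]
On $\mathcal E$, we also have $|\hat v_i-v_i|\le\xi v_{j-1}$ and $0\le\hat v_i\le2v_{j-1}$ for all $i\ge j-1$. It follows that
\[
|\beta\zeta|,\,|\beta\zeta'|\le8\kappa\Gamma,\qquad\beta\zeta'+\Gamma\ge(1-8\kappa\xi)\Gamma\ge0,
\]
and, again by~\eqref{eq-v},
\[
\ip{\bm n}{\bm g^*}=\Gamma\big(\beta(\zeta-\zeta')-2\Gamma\big)\ge\Big(\frac2h-16\kappa\xi\Big)\Gamma^2=\frac{1.2\,\Gamma^2}{h}.
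\]
This settles the case $\bm g=\bm0$. Now let $\bm g=\Gamma(\bm a_u,-\bm a_{T_j(u)})$ with $u\ne u_{j-1}$. Then $|\ip{\bm a_u}{\bm a_{u_{j-1}}}|\le\xi$. Also $\ip{\bm a_{T_j(u)}}{\bm a_{u_j}}\ge-\xi$, whether or not $T_j(u)=u_j$. Hence $\ip{\bm n}{\bm g}\le2(8\kappa+1)\xi\Gamma^2\le0.9\,\Gamma^2/h$.
\end{proof}

\subsection{Information Revealed about a Diluted Link}

Let $X_j$ consist of $T_j$ and the carrier choices of link $j$. Let $X_{-j}=(X_i)_{i\ne j}$. The random dataset takes finitely many values. For each history, the possible laws of a message thus have densities with respect to a common measure, and we use these densities as likelihoods.

\begin{lemma}\label{lem-info}
Suppose that $S(t,t']\le b$ on every transcript. Then
\[
\mathsf I(T_j;\,Y_{t+1},\dots,Y_{t'}\mid X_{-j},Y_{\le t})\le63\,p_j^2\,d\,b .
\]
\end{lemma}
\begin{proof}
Let $Q_{k,m}^0$ be the law of the message of user $k$ in round $m$ when link $j$ is removed from all its records. This law is determined by $(X_{-j},Y_{<m})$. By the chain rule, the mutual information is at most
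\begin{equation}\label{eq-chain}
\sum_{t<m\le t'}\E\,\mathsf{KL}\Big(\operatorname{law}(Y_m\mid T_j,X_{-j},Y_{<m})\,\Big\|\,\bigotimes_kQ_{k,m}^0\Big).
\end{equation}
If the carriers are deterministic, group privacy bounds the divergence in round $m$ by $U(np_j)^2\rho_m=p_j^2ds_m$. The lemma follows in this case.

Now let the carriers be random, and put $\pi=np_j<1$. Condition throughout on $(T_j,X_{-j})$. Only users in the group of link $j$ contribute to~\eqref{eq-chain}. For such a user $k$, let $Z_k$ indicate that its first record carries the link, and let $Q_{k,m}^1$ be the law of its message when $Z_k=1$. By zCDP, the laws $Q_{k,m}^0$ and $Q_{k,m}^1$ are mutually absolutely continuous, and $\mathsf D_2(Q_{k,m}^1\|Q_{k,m}^0)\le2\rho_m$.

The likelihood of a transcript factorizes over the users. Hence the $Z_k$ remain independent given $Y_{\le m}$, with
\[
\pi_{k,m}:=\Pr[Z_k=1\mid Y_{\le m}]=\frac{\pi L_{k,m}}{1-\pi+\pi L_{k,m}}\le\pi(1+L_{k,m}),\qquad
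L_{k,m}=\prod_{i=1}^m\frac{dQ_{k,i}^1}{dQ_{k,i}^0}(Y_{k,i}).
\]
The conditional law of $Y_m$ is therefore a product of mixtures. Relative entropy is at most the $\chi^2$-divergence, and $\rho_m\le1$. So user $k$ contributes at most
\[
\chi^2\big((1-\pi_{k,m-1})Q_{k,m}^0+\pi_{k,m-1}Q_{k,m}^1\,\big\|\,Q_{k,m}^0\big)\le\pi_{k,m-1}^2(e^{2\rho_m}-1)\le7\rho_m\pi_{k,m-1}^2
\]
to the divergence in round $m$.

Given $Z_k=1$, the process $L_{k,m}\exp(-2\sum_{i\le m}\rho_i)$ is a supermartingale. Thus $\E[L_{k,M}\mid Z_k=1]\le e^2$, and
\[
\E\,\pi_{k,M}^2=\E[Z_k\pi_{k,M}]=\pi\,\E[\pi_{k,M}\mid Z_k=1]\le(1+e^2)\pi^2\le9\pi^2 .
\]
The process $\pi_{k,m}$ is a martingale, and $\rho_m$ is determined by $Y_{<m}$. Hence $\E[\rho_m\pi_{k,m-1}^2]\le\E[\rho_m\pi_{k,M}^2]$. Finally, $\sum_{t<m\le t'}\rho_m\le db/(Un^2)$. Summing over rounds and users bounds~\eqref{eq-chain} by $63U\pi^2db/(Un^2)=63p_j^2db$.
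\end{proof}

\subsection{The Last Pointer Remains Hidden}

Define the entropy deficits of $u_j$ at the beginning and at the end of the $j$-th gap:
\[
A_j=\ln N-\mathsf H(u_j\mid X_{-j},Y_{\le t_{j-1}}),\qquad A_j'=\ln N-\mathsf H(u_j\mid X_{-j},Y_{<t_j}).
\]
We have $A_1=0$. Given $X_{-j}$, the pointer $u_j$ is a function of $T_j$. Lemma~\ref{lem-info} and~\eqref{eq-p} therefore give
\begin{equation}\label{eq-gap}
A_j'\le A_j+63\,\theta d .
\end{equation}

\begin{lemma}\label{lem-step}
For $1\le j<h$, we have $A_{j+1}\le A_j'+\ln(1+63dS/\ln N)$.
\end{lemma}
\begin{proof}
Write $t=t_j$. Let $Y'$ be the messages sent in round $t$ by the group of link $j+1$, and let $W=(X_{-j},Y_{<t},Y')$. The data of this group are determined by $X_{-j}$. Hence $Y'$ is independent of $X_j$ given $(X_{-j},Y_{<t})$, and
\begin{equation}\label{eq-W}
\ln N-\mathsf H(u_j\mid W)=A_j' .
\end{equation}

For $u\in[N]$, let $\delta_u\in[0,\ln N]$ be $\ln N$ minus the entropy of the posterior law of $T_{j+1}(u)$ given the realized value of $(X_{-(j+1)},Y_{\le t})$. Since $X_{-(j+1)}$ determines $u_j$, we have $A_{j+1}=\E\,\delta_{u_j}$.

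The posterior of $X_{j+1}$ is proportional to its prior times the likelihoods of the messages of its own group, because the other likelihoods do not involve $X_{j+1}$. This expression involves neither $X_j$ nor the other group's messages in round $t$. Consequently, \emph{every $\delta_u$ is a function of $W$}.

The Gibbs variational inequality states that $\sum_uP(u)\delta_u\le\mathsf{KL}(P\|{\rm uniform})+\ln(\frac1N\sum_ue^{\delta_u})$ for every law $P$ on $[N]$. Apply it to the law of $u_j$ given $W$ and use~\eqref{eq-W}:
\[
A_{j+1}\le A_j'+\E\ln\Big(\frac1N\sum_ue^{\delta_u}\Big)\le A_j'+\ln\Big(1+\frac{\E\sum_u\delta_u}{\ln N}\Big).
\]
The second step uses $e^\delta\le1+N\delta/\ln N$ on $[0,\ln N]$ and Jensen's inequality. By subadditivity of entropy and Lemma~\ref{lem-info},
\[
\E\sum_u\delta_u\le\mathsf I(T_{j+1};Y_{\le t}\mid X_{-(j+1)})\le63dS .\qedhere
\]
\end{proof}

The pointer $u_h$ is uniform on $[N]$, and $t_h=M+1$. By~\eqref{eq-gap} and Lemma~\ref{lem-step},
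\[
\mathsf I(u_h;Y_{\le M})\le A_h'\le63\,h\theta d+h\ln(1+63Sh^3/c_1).
\]
The first term is at most $(\ln N)/16$ by the choice of $\theta$. The second term is $O(h(h+\ell))$. By the condition on $d$, it is also at most $(\ln N)/16$, and $\ln2\le(\ln N)/8$. Fano's inequality now shows that any function of the transcript equals $u_h$ with probability at most $1/4$.

Let $\hat{\bm x}_h$ be the block of $\hat\w$ with index $h$, and let $\hat u$ maximize $\ip{\bm a_u}{\hat{\bm x}_h}$. On $\mathcal E$, Lemma~\ref{lem-min} gives $\bm x_h^*=\hat v_h\bm a_{u_h}$ with $\hat v_h\ge v_h/2$. If moreover $\|\hat{\bm x}_h-\bm x_h^*\|<\hat v_h/4$, then $\hat u=u_h$ by~\eqref{eq-code}. Together with~\eqref{eq-E}, this shows that $\|\hat\w-\w^*\|\ge v_h/8$ with probability at least $1/2$. By strong convexity, \eqref{eq-vh} and~\eqref{eq-p},
\[
\E[F(\hat\w)-F(\w^*)]\ge\frac{v_h^2}{256}\ge c\,q^{2h}\prod_{j=1}^h\frac1{\max\{1,4b_j/\theta\}} .
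\]
The expectation includes the random dataset, so some realization of the dataset satisfies the same bound. This proves~\eqref{eq-lower}.

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

The upper bound follows from Lemma~\ref{lem-privacy}, Theorem~\ref{thm-upper} and $\Lambda_1\le\Lambda$.

For the lower bound, let $\Lambda_0=C_0\ell^4$ with $C_0\ge1$, and let $I$ attain $\Phi(\Lambda_0\bs)$. By~\eqref{eq-trivial},
\[
q^{2|I|}\ge\Phi(\Lambda_0\bs)\ge1/\max\{1,\Lambda_0S\}.
\]
Hence $h=|I|+1\le C'(1+\ln C_0)\ell$, where $C'$ depends only on $\kappa$. For a sufficiently large $C_0=C_0(\kappa)$, the factor $Ch^4$ in~\eqref{eq-lower} is then at most $\Lambda_0$. Assumption~\ref{ass-dim} implies the dimension condition of Theorem~\ref{thm-lower}. That theorem gives $\Risk(\bs)\ge c\,\Phi(\Lambda_0\bs)\ge c\,\Phi(\Lambda\bs)$.

\section{Proofs of Corollaries~\ref{cor-reverse}--\ref{cor-online}}\label{app-cor}

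\begin{proof}[Proof of Corollary~\ref{cor-reverse}]
The map $m\mapsto M+1-m$ preserves $|I|$ and reverses the list of gaps, so $\Phi(\bs^{\rm rev})=\Phi(\bs)$. Write $\Lambda(S)$ for the factor in~\eqref{eq-main}. For $A\ge1$, we have $\Lambda(AS)\le C(\ell+\ln A)^7$. Thus $A\ge\Lambda(AS)\Lambda(S)$ when $A$ is a sufficiently large constant multiple of $\ell^{14}$. Theorem~\ref{thm-main} yields
\[
\Risk(A\bs^{\rm rev})\le C\,\Phi(\Lambda(S)\bs^{\rm rev})=C\,\Phi(\Lambda(S)\bs)\le C\,\Risk(\bs).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-monotone}]
Let $|I|=k$. The gaps contain $M-k$ rounds, so some gap has budget at least $S_k/(k+1)$. The term of $I$ in $\Phi(\bs/\Lambda)$ is therefore at most $(k+1)\Lambda\Psi(\bs)$. If $k\ge J$, this term is also at most $q^{2k}\le e^{-\ell}\le\Psi(\bs)$. Hence $\Phi(\bs/\Lambda)\le J\Lambda\Psi(\bs)$.

For a monotone schedule, let $I$ consist of the $k$ rounds at the end where the budgets are largest. One gap has budget $S_k$ and the others are empty. Hence $\Phi(\Lambda\bs)\ge\Psi(\bs)/\Lambda$. Both claims follow from Theorem~\ref{thm-main}.
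\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-order}]
We have $M^8q^{-2(M+1)}\le S\le M^9q^{-2(M+1)}$. Thus $\ell=\Theta(M)$, and $\Lambda\le M^8$ for large $a$. A gap of length $g\ge1$ contains a multiple of $2^{\lfloor\log_2g\rfloor}>g/2$, so its budget is at least $\Lambda q^{-2g}$. Every term of $\Phi(\bs/\Lambda)$ is therefore at most $q^{2M}$. This gives $\Risk(\bs)\le Cq^{2M}=\tilde O(1/S)$.

Next, let $i=\lceil a/2\rceil$. The $k=2^{a-i}-1$ largest budgets are those with $\nu(m)\ge2^i$. The others sum to $S_k\le M^9q^{-2^{i+1}}$. Hence $\Psi(\bs)\ge\exp(-C\sqrt M)$, and Corollary~\ref{cor-monotone} applies to the sorted schedules.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-geo}]
Let $\varrho=\max\{\vartheta,1/\vartheta\}$ and $E=\max\{q^{2M},S^{-\alpha}\}$. By Corollary~\ref{cor-monotone}, it suffices to show that $q^2E\le\Psi(\bs)\le JE$. The term $k=M$ of $\Psi$ equals $q^{2M}$. For $k<M$,
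\[
\frac{S_k}{S}=\varrho^{-k}\,\frac{\sum_{i=0}^{M-k-1}\varrho^{-i}}{\sum_{i=0}^{M-1}\varrho^{-i}} .
\]
The last fraction is at most $1$ and at least $(M-k)/M\ge1/(k+1)$. The $k$-th term of $\Psi$ thus lies between $\phi_k$ and $(k+1)\phi_k$, where $\phi_k=q^{2k}\min\{1,\varrho^k/S\}$.

Since $q^2\varrho^\alpha\le1$, we have $\phi_k\le q^{2k}(\varrho^k/S)^\alpha\le S^{-\alpha}$. Terms with $k\ge J$ are at most $e^{-\ell}\le S^{-\alpha}$. This proves $\Psi(\bs)\le JE$.

If $\alpha=1$, the term $k=0$ equals $S^{-\alpha}$. If $\alpha<1$, take $k=\lceil\ln S/\ln\varrho\rceil$, so that $q^{2k}\ge q^2S^{-\alpha}$. Either $k\ge M$ and $q^{2M}\ge q^{2k}$, or $k<M$ and $\phi_k=q^{2k}$. This proves $\Psi(\bs)\ge q^2E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-online}]
Theorem~\ref{thm-lower} with $I=\emptyset$ and $b_1=S$ gives the lower bound $c/S$. If $q^{2M}>1/S$, then $M\le C\ell$. The same theorem then applies with $I=[M]$ and all $b_j=0$, and gives $c\,q^{2M}$. The upper bound follows from Theorem~\ref{thm-upper} and the estimates in the proofs of Corollaries~\ref{cor-monotone} and~\ref{cor-geo}.
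\end{proof}

\end{document}
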